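# Finer Gradient Projections Are Provably Faster: Near-Optimal Finite-Time Rates for ProjFactor

Claude

*Autonomous unpublished manuscript*

**Abstract.** VLoRP reshapes a gradient into shorter rows before projecting it to low rank, and ProjFactor is its adaptive optimizer. Experiments favor short rows at a fixed memory budget, but the existing theory does not: the rate for SGD is essentially independent of granularity, and the guarantee for ProjFactor concerns a differential equation and gives no rate. We prove a high-probability rate for the discrete ProjFactor iteration, with stochastic gradients, momentum, factored second moments and periodic resampling. The rate improves with granularity, and a small stabilizer costs only logarithmic factors. We also prove a lower bound for every algorithm that uses Gaussian projections of a given granularity. It matches the leading term of our rate up to logarithms. Consequently, there are problems on which ProjFactor with $b$ times finer projections is $b$ times faster, up to logarithms, than every such algorithm at the coarser granularity.

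## 1 Introduction

Gradients and optimizer states take up much of the memory used to train a large model. Low-rank gradient projection stores $GP$ in place of a gradient $G\in\mathbb R^{n\times m}$, for a thin matrix $P$ (Hao et al., 2024; Zhao et al., 2024). The VLoRP framework of Wang et al. (2025) first cuts each row of $G$ into $c$ pieces and then projects each piece to dimension $r$. The sketch has $n\mathcal M$ entries, where $\mathcal M=cr$ is the *memory budget*. Their main empirical finding is that, at fixed $\mathcal M$, their optimizer ProjFactor does better with larger $c$.

Their two convergence theorems leave this unexplained. Their Theorem 3.3 concerns exact gradients and no preconditioner. Its proof bounds the mean squared gradient norm by $2(m+c+\mathcal M)L\Delta/(\mathcal MT)$, where $L$ is the smoothness constant and $\Delta$ the initial gap. This bound increases with $c$. Their Theorem 4.1 concerns a continuous-time, noiseless model of ProjFactor with one fixed projection. It is asymptotic, applies to bounded trajectories, and assumes among other things that the projection never annihilates a nonzero gradient.

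We start from the fact that a Gaussian projection mixes the entries of each row. Mixing spreads the noise of a few entries over the whole row, so shorter rows confine the damage. Mixing also keeps every column statistic of ProjFactor from falling far below the average, which makes the factored preconditioner stable.

Our contributions are the following. Here $\Lambda_c$ and $\Sigma_c$ measure smoothness and noise at granularity $c$, and the goal is $\|\nabla f\|_1\le\varepsilon$.

(i) We replace the asymptotic guarantee for ProjFactor by a finite-time theorem for the discrete algorithm, with no assumption on the trajectory (Theorem 4.1). The leading term of its complexity is
$$\widetilde O\Big(\frac m{\mathcal M}\cdot\frac{\Lambda_c\Delta\,\Sigma_c^2}{\varepsilon^4}\Big).$$

(ii) We prove a matching lower bound that allows unlimited memory and any resampling schedule (Theorem 3.3).

(iii) We deduce a polynomial separation between granularities at the same budget (Corollary 4.2).

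## 2 Background

**Low-Rank Gradient Projection.** Finite-time guarantees are known for several non-factored methods in random subspaces, including momentum SGD (He et al., 2024) and normalized SGD (Omiya et al., 2026). We know of no earlier rate for ProjFactor, and of no lower bound that distinguishes granularities.

**Blockwise and Factored Adaptivity.** The closest upper bound is that of Xie et al. (2024) for blockwise Adam with full gradients and no momentum. We take from them the blockwise problem constants and the choice of $1-\beta_2$ of order $(\log T)/T$. Nguyen and Nguyen (2025) study how the partition affects blockwise AdaGrad under heterogeneous noise. Hong and Lin (2025) prove rates for Adafactor (Shazeer and Stern, 2018), also with full gradients. These results do not cover projected gradients, whose relative variance is of order $m/\mathcal M$, or momentum accumulated under one projection and decoded with another.

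Appendix A fixes notation, Appendix B states the algorithm, Appendix C contains the proofs, and Appendix D credits the techniques they use.

## 3 The Cost of a Given Granularity

Section 3.1 defines the problem constants and describes their dependence on $c$. Section 3.2 shows that they limit every algorithm.

### 3.1 Smoothness and Noise at Granularity $c$

Fix a configuration $(c,r)$ and put
$$N=nc,\qquad d=m/c,\qquad \nu=d/r=m/\mathcal M .$$
After row-major reshaping, the objective is a differentiable function $f:\mathbb R^{N\times d}\to\mathbb R$ with $f_*=\inf f>-\infty$. Stochastic gradients $\hat G(W;\zeta)$ use i.i.d. samples $\zeta$. For weights $L_1,\dots,L_N>0$, define
$$\|X\|_L^2=\sum_iL_i\|X_i\|^2,\qquad \|X\|_*^2=\sum_i\|X_i\|^2/L_i ,$$
where $X_i$ is row $i$ of $X$.

**Assumption 3.1.** For all $W,W',\zeta$ and $i$:

1. $\|\nabla f(W)-\nabla f(W')\|_*\le\|W-W'\|_L$.
2. $\mathbb E\,\hat G(W;\zeta)=\nabla f(W)$ and $\|\hat G(W;\zeta)_i-\nabla f(W)_i\|\le\sigma_i$.

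Ordinary $L$-smoothness is the case $L_i=L$. In general, set
$$L=\max_iL_i,\qquad \Lambda=\Lambda_c=d\sum_iL_i,\qquad \Sigma=\Sigma_c=\sqrt d\sum_i\sigma_i .$$

**Observation 3.2.** *Suppose smoothness weights and noise bounds are given entrywise. Let $L_i$ be the largest weight in row $i$, and let $\sigma_i$ be the Euclidean norm of its noise bounds. For every $b$ dividing $d$,*
$$\Lambda_c/b\le\Lambda_{bc}\le\Lambda_c,\qquad \Sigma_c/\sqrt b\le\Sigma_{bc}\le\Sigma_c .$$

This follows by comparing the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms over the $b$ pieces of each row.

### 3.2 A Lower Bound for All Algorithms

Let $P_1,P_2,\dots\in\mathbb R^{d\times r}$ each have i.i.d. $\mathcal N(0,1/r)$ entries. The sequence is independent of the problem and of the samples. Its joint law is otherwise arbitrary, so projections may be reused.

A *$(c,r)$-algorithm* sees this whole sequence in advance. At step $t$ it chooses $W_t$ and receives $\hat G(W_t;\zeta_t)P_t$ for a fresh sample $\zeta_t$. It may use randomness and unlimited memory.

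**Theorem 3.3.** *There are absolute constants $c_0,C_0>0$ with the following property. Given $L,\sigma_0,\Delta,\varepsilon>0$, put*
$$\Lambda=nmL,\qquad\Sigma=N\sqrt d\,\sigma_0,\qquad T_*=\nu\Lambda\Delta\Sigma^2/\varepsilon^4 .$$
*Suppose $\Lambda\Delta\ge C_0\varepsilon^2$, $\nu\Sigma^2\ge\varepsilon^2$, and $N\ge T_*$ is a power of two. Let $k$ be an integer with*
$$\max\{2r+2,\;C_0\log N\}\le k\le d .$$
*For every $(c,r)$-algorithm making at most $c_0T_*$ queries, there is a problem such that:*

1. *Assumption 3.1 holds with $L_i=L$ and $\sigma_i=\sigma_0$, and $f(0)-f_*\le\Delta$.*
2. *The noise vanishes outside the first $k$ entries of each row.*
3. *With probability at least $3/4$, all query points and the output satisfy $\|\nabla f\|_1>\varepsilon$.*

Thus an algorithm pays the full price for a noisy row even when most entries of that row are noiseless and their positions are known.

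## 4 Finite-Time Guarantee for ProjFactor

ProjFactor has decay parameters $\beta_1,\beta_2$, a stabilizer $\epsilon_0$, and a resampling gap $\tau$ (Appendix B). We call the $\tau$ steps that share a projection an *epoch*.

**Parameters.** Let $\beta_1\in[0,1)$, $\tau\ge1$, $\epsilon_0>0$ and $\delta\in(0,1/2]$ be arbitrary. Choose $\Delta>0$ with
$$\Delta\ge\max\{f(W_1)-f_*,\ \Sigma^2/(\nu\Lambda)\}.$$
Put $B^2=\nu_\tau L\Delta+\sum_i\sigma_i^2$, where $\nu_\tau=1$ if $\tau=1$ and $\nu_\tau=\nu$ otherwise. For a horizon $T$ divisible by $\tau$, take
$$\ell\ge\max\Big\{4\log\frac{nmT(1+B/\epsilon_0)}{\delta},\ (T/\delta)^{1/d}\Big\},\qquad\kappa=\frac{8\ell\tau}{1-\beta_1}.$$
With an absolute constant $a$, set
$$\beta_2=1-\frac\ell T,\qquad \eta=\kappa^{-a}\sqrt{\frac{\Delta}{\Lambda T}},\qquad T_w=\tau\Big\lceil\frac{T}{\ell\tau}\Big\rceil. \tag{1}$$
The learning rate is zero during the first $T_w$ steps, which serve as a warm-up, and is $\eta$ afterwards.

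**Convergence Analysis.**

**Theorem 4.1.** *There are absolute constants $a,C$ with the following property. Suppose Assumption 3.1 holds, $d\ge2r$ and $T\ge\kappa$. If $\tau>1$, suppose also that each map $\hat G(\cdot;\zeta)$ satisfies the Lipschitz inequality in Assumption 3.1(1). With probability at least $1-\delta$, ProjFactor with parameters (1) satisfies at least one of the following.*

*(a) Some iterate has $\|\nabla f(W_t)\|^2\le\kappa^Cr^2B^2/T$.*

*(b) The average of $\|\nabla f\|_1^2$ over the initial points of the epochs in the second half of the run is at most*
$$\kappa^C\Big[\big(\sqrt\nu\,\Sigma+nm\epsilon_0\big)\sqrt{\frac{\Lambda\Delta}T}+\frac{\sqrt r\,\nu\Lambda\Delta}T\Big].$$

If $\epsilon_0\le\sqrt{\Lambda\Delta/T}/(nm)$, the inequality $\|G\|_1^2\le nm\|G\|^2$ combines the two cases into
$$\min_t\|\nabla f(W_t)\|_1^2\le2\kappa^C\Big[\Sigma_c\sqrt{\frac{m}{\mathcal M}\cdot\frac{\Lambda_c\Delta}{T}}+\frac{\sqrt r\,\nu\Lambda_c\Delta+nm\,r^2B^2}{T}\Big]. \tag{2}$$

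When $d\ge\log(T/\delta)$ and $\beta_1,\tau$ are fixed, $\kappa^C$ can be taken polylogarithmic. Shorter rows cost an additional factor $(T/\delta)^{O(1/d)}$. In the setting of Observation 3.2, at fixed $\mathcal M$ and $\Delta$, no term in the bracket increases under refinement.

With exact gradients and $\tau=r=1$, the bound is $\widetilde O((\nu\Lambda+nmL)\Delta/T)$. Converting the SGD bound of Wang et al. to the same norm gives $O(\nu\,nmL\Delta/T)$. Since $\Lambda\le nmL$, ours is no larger up to logarithms, and it can be smaller by a factor of order $\nu$.

**Optimality and Separation.**

**Corollary 4.2.** *In the setting of Theorem 3.3, suppose $r^2\varepsilon^2\le\Sigma^2\le\nu\Lambda\Delta$. Take $W_1=0$, $\tau=1$, and fixed $\beta_1,\delta$. The following hold with probability at least $1-\delta$.*

1. *On every problem with property 1 of that theorem, ProjFactor with configuration $(c,r)$ visits a point with $\|\nabla f\|_1\le\varepsilon$ within $\widetilde O(T_*)$ steps. This is optimal among $(c,r)$-algorithms up to logarithms.*
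2. *Suppose $b$ divides $r$ and $k=d/b$. On every problem with properties 1 and 2, ProjFactor with configuration $(bc,r/b)$ does so within $\widetilde O(T_*/b)$ steps.*

For example, let $\mathcal M$ be a large power of two and take
$$m=4\mathcal M^2,\qquad n=4\mathcal M^5,\qquad \Lambda_1\Delta=\Sigma_1^2=\mathcal M^2\varepsilon^2,\qquad k=4\mathcal M.$$
Every algorithm using the ordinary configuration $(1,\mathcal M)$ needs $\Omega(\mathcal M^5)$ queries. ProjFactor with configuration $(\mathcal M,1)$ needs $\widetilde O(\mathcal M^4)$, with sketches of the same size.

## 5 Conclusion

Granularity changes the oracle complexity of training with projected gradients. In the regime of Corollary 4.2, ProjFactor attains that complexity up to logarithms. The upper bound uses bounded noise, a warm-up and a horizon-dependent $\beta_2$, and it measures stationarity in the $\ell_1$ norm. We do not claim that its lower-order terms or its dependence on $\tau$ and $\beta_1$ are sharp. The lower bound does not cover projections computed from the gradients.

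## Appendix A. Notations

The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are Euclidean or Frobenius. The norm $\|\cdot\|_1$ is the sum of absolute entries, and $\circ$ is the entrywise product. Scalar functions act entrywise on matrices. Indices $i\le N$ and $j\le d$ denote rows and columns. Symbols introduced inside a proof are local to it.

## Appendix B. Algorithm of ProjFactor

This is Algorithm 1 of Wang et al. (2025) in reshaped coordinates, with the learning-rate schedule of Section 4. Gradient accumulation is absorbed into $\hat G$ by linearity.

Epoch $e$ consists of the steps $t_e<t\le t_{e+1}$, where $t_e=(e-1)\tau$. We write $t\in e$. The epoch draws an independent $P_e\in\mathbb R^{d\times r}$ with i.i.d. $\mathcal N(0,1/r)$ entries. All states start at zero and are never reset. For $t\in e$,
$$\begin{aligned}
S_t&=\hat G(W_t;\zeta_t)P_e,\qquad Z_t=S_tP_e^\top,\qquad M_t=\beta_1M_{t-1}+(1-\beta_1)S_t,\\
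R_{t,i}&=\beta_2R_{t-1,i}+(1-\beta_2)\textstyle\sum_jZ_{t,ij}^2,\\
C_{t,j}&=\beta_2C_{t-1,j}+(1-\beta_2)\textstyle\sum_iZ_{t,ij}^2,\\
A_{t,ij}&=\Big(\sqrt{R_{t,i}C_{t,j}/\textstyle\sum_{i'}R_{t,i'}}+\epsilon_0\Big)^{-1},\\
W_{t+1}&=W_t-\eta_t\,A_t\circ(M_tP_e^\top).
\end{aligned}$$
Here $0/0=0$ and $\eta_t=\eta\,\mathbf 1\{t>T_w\}(1-\beta_2^t)/(1-\beta_1^t)$.

## Appendix C. Proof of Theorems

### C.1 Proof of Theorem 3.3

We build a chain of $J$ hidden sign matrices and show that they must be learned one after another. Below, $C,C_1,C_2$ are absolute constants.

**The function.** Let $J\le N$ be a power of two, and put $N_0=N/J$ and $D=N_0d$. Write $\operatorname{av}$ for the average of the entries of an $N_0\times d$ matrix. Fix the following functions:

- $\omega(x)=x^2/(1+x^2)$;
- a smooth nonincreasing $\psi$, equal to $1$ on $(-\infty,1/16]$ and to $0$ on $[1/8,\infty)$;
- a smooth $\varphi:\mathbb R\to[0,8]$ with $0\le\varphi'\le1$, $\varphi'=1$ on $[-3,3]$, and $\varphi'=0$ outside $[-4,4]$.

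Draw $\theta_1,\dots,\theta_J$ independently and uniformly from $\{\pm1\}^{N_0\times d}$. For $y_1,\dots,y_J\in\mathbb R^{N_0\times d}$, define
$$z_l=\operatorname{av}\omega(y_l-\theta_l),\qquad u_l=\operatorname{av}(\theta_l\circ y_l),\qquad a_l=\psi(z_l),\qquad a_0=1,$$
$$F(y)=\sum_{l=1}^J\Big[\tfrac12\operatorname{av}(y_l\circ y_l)-a_{l-1}\varphi(u_l)\Big].$$
Then $F(0)-\inf F\le8J$. For the inner product $\sum_l\operatorname{av}(y_l\circ y_l')$, the gradient is
$$\nabla_lF=y_l-a_{l-1}\varphi'(u_l)\theta_l-\psi'(z_l)\varphi(u_{l+1})\,\omega'(y_l-\theta_l), \tag{3}$$
with the last term absent when $l=J$. The last two terms are products of bounded Lipschitz functions of at most three blocks. Hence $F$ is $C_1$-smooth for some $C_1\ge1$.

Suppose $z_J>1/16$, and let $l$ be the first index with $z_l>1/16$. Then $a_{l-1}=1$. The last term of (3), including its minus sign, agrees entrywise in sign with $y_l-\theta_l$. Therefore
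$$\operatorname{av}|\nabla_lF|\ge\operatorname{av}|y_l-\theta_l|-(1-\varphi'(u_l))>1/16. \tag{4}$$
Indeed, if $|u_l|\le3$, then $\varphi'(u_l)=1$ and we use $|x|\ge\omega(x)$. Otherwise $\operatorname{av}|y_l-\theta_l|>2$.

For fixed $y_l$, each entry of $\omega(y_l-\theta_l)$ lies in $[0,1]$ and has mean at least $1/4$. Hoeffding's inequality gives
$$\mathbb P(z_l\le1/8)\le\exp(-D/32). \tag{5}$$

**Scaling.** Split $W$ into row blocks $W^{(1)},\dots,W^{(J)}$ of size $N_0\times d$. Let $\mathsf H\in\{\pm1\}^{J\times J}$ be a Hadamard matrix, and set
$$\lambda=\frac{16C_1\varepsilon}\Lambda,\qquad y_l=\frac1{\lambda J}\sum_q\mathsf H_{lq}W^{(q)},\qquad f(W)=16\varepsilon\lambda F(y).$$
Since $\sum_l\operatorname{av}(y_l\circ y_l)=\|W\|^2/(\lambda^2nm)$, the function $f$ is $L$-smooth.

Take $J$ to be the largest power of two with $128\varepsilon\lambda J\le\Delta$. The initial gap is then at most $\Delta$, and
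$$\Lambda\Delta/(C\varepsilon^2)\le J\le\Lambda\Delta/\varepsilon^2\le N.$$
With $\mu=16\varepsilon/(nm)$, block $q$ of $\nabla f$ is $\mu\sum_l\mathsf H_{lq}\nabla_lF$. Inverting $\mathsf H$ gives $\|\nabla f\|_1\ge16\varepsilon\operatorname{av}|\nabla_lF|$ for every $l$. By (4),
$$z_J>1/16\quad\Longrightarrow\quad\|\nabla f(W)\|_1>\varepsilon. \tag{6}$$

**The noise.** Let $l^*$ be the largest index with $z_{l^*}\le1/8$, or zero if there is none. For $l\in\{l^*,l^*+1\}\cap[1,J]$, add independent $\mathcal N(0,s^2)$ noise to the entries in the first $k$ columns of $\nabla_lF$. Choose $s$ by
$$10k\mu^2s^2=\sigma_0^2,\qquad\text{that is,}\qquad ks^2=\frac{d\Sigma^2}{2560\,\varepsilon^2}. \tag{7}$$
Transform to the coordinates of $W$ as above, and replace each noise row of norm greater than $\sigma_0$ by zero. By symmetry the oracle is unbiased, so properties 1 and 2 hold.

Since $\mathbb P(\chi_k^2>5k)\le\exp(-k)$, a replacement occurs during $T\le N$ queries with probability at most $N^2\exp(-k)\le0.01$. At this cost we may analyze the untruncated oracle.

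**Stages.** Treat the output as query $T+1$, and let the algorithm continue arbitrarily afterwards. Let *rule $l$* answer as though $z_{l'}>1/8$ for all $l'\ge l$. By (3), it uses only $\theta_1,\dots,\theta_l$.

Consider a simulated oracle with a counter $l$, initially $1$. If a query has $z_l\le1/8$, stage $l$ ends and the counter increases by one. The query is then answered by the rule for the current counter. The simulation stops when stage $J$ ends.

Until the counter reaches $l'$, the simulation has not used $\theta_{l'}$. By (5), the probability that one of the first $T+1$ queries has $z_{l'}\le1/8$ for some $l'$ above the counter is at most $(T+1)J\exp(-D/32)\le0.01$. Outside this event, the simulated and true oracles agree until stage $J$ ends, and all earlier queries have $z_J>1/8$.

**Information in one stage.** Let $P_t'$ consist of the first $k$ rows of $P_t$, and put
$$K_t=P_t(P_t'^\top P_t')^{-1}P_t^\top,\qquad w_t=1+\frac{k}{rd}\operatorname{tr}K_t .$$
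We call $w_t$ the *cost* of step $t$. A standard Gaussian $k\times r$ matrix $\Omega$ satisfies $\mathbb E(\Omega^\top\Omega)^{-1}=I/(k-r-1)$. Thus
$$\mathbb E\operatorname{tr}K_t=r+\frac{(d-k)r}{k-r-1}\le\frac{2rd}k,\qquad\text{so}\qquad \mathbb Ew_t\le3.$$
Given $P_t$, a noisy row with mean $x$ has sketch $\mathcal N(xP_t,s^2P_t'^\top P_t')$. The KL divergence between two such sketches whose row means differ by $x$ is $xK_tx^\top/(2s^2)$.

Condition on all projections, the algorithm's seed, $\theta_1,\dots,\theta_{l-1}$, and the history when stage $l$ starts. Then $\theta_l$ is uniform. Under rule $l$, it enters an answer in only two places:

- the term $a_{l-1}\varphi'(u_l)\theta_l$ in block $l$;
- the scalar $\varphi(u_l)$ in block $l-1$, if $l>1$.

Whenever either contribution is nonzero, these blocks carry noise.

Define a reference rule that deletes the first term and replaces the scalar by a fresh uniform element of $\{0,1/d,\dots,8\}$. This rule does not use $\theta_l$. Its answer density is at least $1/(8d+1)$ times the density for the nearest grid point. The divergence of one answer from the reference answer is therefore at most
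$$\log(8d+1)+\frac{\operatorname{tr}(\theta_lK_t\theta_l^\top)+CN_0\operatorname{tr}K_t}{2s^2}.$$
This bound does not depend on the query.

Put $V=\nu\Sigma^2/\varepsilon^2$. We have $\mathbb E\operatorname{tr}(\theta_lK_t\theta_l^\top)=N_0\operatorname{tr}K_t$ and $D/V\ge dN/T_*\ge d$. By (7), the expected divergence is at most $C_2w_tD/V$, for some $C_2\ge1$.

Let $w_0=V/(2^{11}C_2)$. Call a stage *cheap* if it ends and its answers have total cost at most $w_0$. Consider the longest run of steps from the start of stage $l$ with total cost at most $w_0$. This run is fixed by our conditioning and has at most $D$ steps.

Let $\mathsf P$ be the joint law of $\theta_l$ and the transcript when rule $l$ is used throughout the run. Define $\mathsf Q$ likewise with the reference rule. The chain rule gives $\mathrm{KL}(\mathsf P\|\mathsf Q)\le D/2^{11}$.

If the stage is cheap, then some query in the run, or the next query, has $z_l\le1/8$. Call this event $E$. By (5), $\mathsf Q(E)\le(D+1)\exp(-D/32)\le\exp(-D/64)$. Data processing gives
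$$\mathsf P(E)\le\frac{\mathrm{KL}(\mathsf P\|\mathsf Q)+\log2}{\log(1/\mathsf Q(E))}\le\frac1{16}.$$
In both estimates we used that $D\ge k\ge C_0\log N$ is large.

**Counting.** By Markov's inequality, at most $J/2$ stages are cheap with probability at least $7/8$. Likewise, $\sum_{t\le T}w_t\le48T$ with probability at least $15/16$. On these two events, stage $J$ cannot end by query $T+1$ if $T<Jw_0/96$.

The quantity $Jw_0$ is at least an absolute constant times $T_*$. The excluded events have total probability at most $1/8+1/16+0.02<1/4$. Now (6) gives property 3 for random $\theta$, and hence for some fixed $\theta$. ∎

### C.2 Proof of Theorem 4.1

We first collect four standard facts.

**Lemma C.1.**

1. *Let $U_e\in[0,u]$ be adapted, with conditional means $\bar U_e$ given the past. With probability at least $1-2\exp(-x)$, all partial sums satisfy $\sum U_e\le2\sum\bar U_e+2ux$ and $\sum\bar U_e\le2\sum U_e+2ux$.*
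2. *Let $x_t=\beta x_{t-1}+y_t$, with $x_0=0$, $y_t\ge0$ and $0<\beta\le1$. For $z>0$,*
$$\sum_{s\le t}\frac{y_s}{x_s+z}\le\log(1+x_t/z)+t\log(1/\beta).$$
3. *Let $P\in\mathbb R^{d\times r}$ have i.i.d. $\mathcal N(0,1/r)$ entries, with $d\ge2r$. For $0<u\le1/2$ and a fixed row vector $x$, each of the following holds with probability at least $1-u$:*
$$\|xP\|^2\le C\log(1/u)\|x\|^2,\qquad s_{\max}(P)^2\le C\nu\log(1/u),\qquad s_{\min}(P)\ge\sqrt\nu\,u^{2/d}/6 .$$
4. *For fixed $x$, $Y$ and $j$, the events $\|xP\|^2\ge\|x\|^2/2$ and $\|(YPP^\top)_{:,j}\|^2\ge\|Y\|^2/(2r)$ each have probability at least $1/324$.*

*Proof.* For 1, convexity bounds the conditional means of $\exp(U_e/u)$ and $\exp(-U_e/u)$ by $\exp(2\bar U_e/u)$ and $\exp(-\bar U_e/(2u))$. Apply the maximal inequality for nonnegative supermartingales.

For 2, each summand is at most $\log\frac{x_s+z}{\beta x_{s-1}+z}\le\log\frac{x_s+z}{x_{s-1}+z}+\log\frac1\beta$.

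The first two bounds in 3 are Gaussian concentration. For the third, a standard Gaussian $d\times r$ matrix $\Omega$ with $r\ge2$ satisfies
$$\mathbb P(s_{\min}(\Omega)\le x)\le\big(3x\sqrt d/(d-r+1)\big)^{d-r+1}$$
(Chen and Dongarra, 2005; Halko et al., 2011, Proposition A.3). For $r=1$, use the Chernoff bound $\mathbb P(\chi_d^2\le xd)\le(3x)^{d/2}$.

For 4, the two means are $\|x\|^2$ and $\|Y\|^2/r+(1+1/r)\|Y_{:,j}\|^2$. Both variables are sums of squares of Gaussian polynomials of degree at most two. By hypercontractivity and Minkowski's inequality, their second moments are at most $81$ times their squared means. Apply the Paley–Zygmund inequality. ∎

**Conventions.** Put
$$\beta=\beta_2,\quad\alpha=1-\beta,\quad\gamma=\kappa^{-a},\quad\Psi=\sqrt{T\Lambda\Delta},\quad\Theta=\kappa^{a'}r^2B^2/T,\quad\epsilon_1=\epsilon_0/\sqrt d .$$
The absolute constants $a,a'$ will be chosen large. We write $x\lesssim y$ for $x\le\kappa^{O(1)}y$, where the exponent is absolute and **independent of $a$ and $a'$**. We write $x\asymp y$ if both directions hold.

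The parameters satisfy
$$\alpha\asymp1/T,\qquad\alpha\tau\le(1-\beta_1)/8,\qquad1/\alpha\le T_w\le T/4,\qquad\eta\Psi=\gamma\Delta .$$
Call epoch $e$ *active* if $t_e\ge T_w$. In active epochs, $\eta/2\le\eta_t\le\kappa\eta$.

Let $\mathcal F_e$ be the history before epoch $e$. For $t\in e$, define
$$X_e=W_{t_e+1},\quad G_e=\nabla f(X_e),\quad g_{e,i}=\|G_{e,i}\|,\quad Y_t=\hat G(X_e;\zeta_t),\quad D_t=\hat G(W_t;\zeta_t)-Y_t .$$
Given $\mathcal F_e$, the $Y_t$ are i.i.d. and independent of $P_e$. The *drift* $D_t$ vanishes at the first step of each epoch.

Normalize the two factors by
$$\rho_{t,i}^2=R_{t,i}/d,\qquad v_t=\sum_i\rho_{t,i}^2=\frac1d\sum_jC_{t,j},\qquad\chi_{t,j}^2=C_{t,j}/v_t,$$
with $\chi_{t,j}=1$ if $v_t=0$. Then $\sum_j\chi_{t,j}^2=d$ and $A_{t,ij}=(\rho_{t,i}\chi_{t,j}+\epsilon_0)^{-1}$.

We will compare $A_t$ with an $\mathcal F_e$-measurable surrogate:
$$\tilde\rho_{e,i}^2=\rho_{t_e,i}^2+\frac\alpha r(g_{e,i}^2+\sigma_i^2),\qquad h_{e,i}^2=\tilde\rho_{e,i}^2+\epsilon_0^2,\qquad\tilde A_{e,ij}=(\tilde\rho_{e,i}\chi_{t_e,j}+\epsilon_0)^{-1}.$$
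Put $H_e=G_e\circ\tilde A_e$. The *gains* are $\mathcal G_{e,i}=\langle G_{e,i},H_{e,i}\rangle\ge0$ and $\mathcal G_e=\sum_i\mathcal G_{e,i}$. Sums of gains always run over active epochs.

#### The good event

With probability at least $1-\delta$, statements (G1)–(G5) below all hold. Each union bound involves $O(nmT)$ events, and the resulting logarithms are absorbed by $\lesssim$.

**(G1)** All singular values of each $P_e$ are $\asymp\sqrt\nu$, and all its rows have norm $\lesssim1$.

**(G2)** We have $\|xP_e\|\lesssim\|x\|$ for $x=Y_{t,i}$ with $t\in e$. The same holds for every *prefix* of $H_{e,i}$. A prefix is obtained by ordering the columns by decreasing $\chi_{t_e,j}$, keeping an initial segment, and setting the other entries to zero.

Both follow from Lemma C.1(3). For (G1) we also use $\ell\ge(T/\delta)^{1/d}$.

**(G3)** Let $\iota_e=\mathbf 1\{f(X_e)-f_*\le2\Delta\}$ and
$$\bar v_e=\frac\alpha r\sum_{e'<e}\beta^{t_e-t_{e'}}\iota_{e'}\,\mathbb E\big[\|Y_{t_{e'}+1}\|^2\mid\mathcal F_{e'}\big].$$
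For all $e$ and $j$,
$$\bar v_e\lesssim C_{t_e,j}+\frac{\alpha B^2}r,\qquad\frac\alpha r\sum_{e'<e}\beta^{t_e-t_{e'}}\iota_{e'}\sum_{s\in e'}\|Y_s\|^2\lesssim\bar v_e+\frac{\alpha B^2}r .$$

To prove this, note that smoothness gives $\|G_{e'}\|_*^2\le2(f(X_{e'})-f_*)$. Hence $\iota_{e'}\|Y_s\|^2\le8B^2$ for $s\in e'$, and the second inequality follows from Lemma C.1(1). For the first, apply the same lemma to
$$\alpha\beta^{t_e-t_{e'}}\iota_{e'}\min\{\|(Z_s)_{:,j}\|^2,\ \|Y_s\|^2/r\},\qquad s=t_{e'}+1 .$$
These variables are at most $8\alpha B^2/r$, and their sum is at most $C_{t_e,j}$. Since $D_s=0$, Lemma C.1(4) shows that their conditional means sum to at least $\bar v_e/648$.

**(G4)** With $s=t_e+1$, put $U_{e,i}=\alpha\min\{\|S_{s,i}\|^2,\|Y_{s,i}\|^2\}/(rh_{e,i}^2)$. For every $i$, all partial sums satisfy
$$\frac\alpha r\sum_e\frac{g_{e,i}^2}{h_{e,i}^2}\lesssim1+\sum_eU_{e,i}.$$

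This follows from Lemma C.1(1) and (4), because $0\le U_{e,i}\le2$ and $\mathbb E[\|Y_{s,i}\|^2\mid\mathcal F_e]\ge g_{e,i}^2$.

**(G5)** For active $e$ and $t\in e$, define
$$\begin{aligned}
M_t^\circ&=\beta_1^{t-t_e}M_{t_e}+(1-\beta_1)\sum_{t_e<s\le t}\beta_1^{t-s}Y_sP_e,\\
\Xi_e&=\sum_{t\in e}\eta_t\big[\langle H_eP_e,M_t^\circ\rangle-(1-\beta_1^{t-t_e})\mathcal G_e\big],\\
\omega_e&=\sum_i\|H_{e,i}\|\,(g_{e,i}+\sigma_i+\|M_{t_e,i}\|).
\end{aligned}$$
Let $z=\gamma^{-2/3}\Psi$. Every initial segment of active epochs with $\sum\omega_e^2\le z^2$ satisfies $|\sum\Xi_e|\lesssim\eta z=\gamma^{1/3}\Delta$.

Indeed, $\mathbb EP_e=0$ and $\mathbb EP_eP_e^\top=I$, so $\mathbb E[\Xi_e\mid\mathcal F_e]=0$. By the Minkowski and Cauchy–Schwarz inequalities, the conditional $L^p$ norm of $\Xi_e$ is at most $Cp\,\tau\kappa\eta\,\omega_e$ for $p\ge1$. Hence there is a deterministic $K\lesssim\eta$ such that
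$$\mathbb E[\exp(\lambda\Xi_e)\mid\mathcal F_e]\le\exp(\lambda^2K^2\omega_e^2)\qquad\text{whenever }|\lambda|K\omega_e\le1.$$
Stop before the predictable sum $\sum\omega_e^2$ exceeds $z^2$. The maximal inequality with $\lambda=\pm1/(Kz)$ proves (G5).

#### The induction

The rest of the proof is deterministic. Assume (G1)–(G5). Assume also that $\|G_e\|^2>\Theta$ for every $e$, since otherwise (a) holds.

Put $Q_t=\sum_{s\le t}\|W_{s+1}-W_s\|_L^2$. We show for all $e\le T/\tau+1$ that
$$f(X_e)-f_*+\frac{(1-\beta_1)\eta}2\sum_{e'<e}\mathcal G_{e'}\le2\Delta,\qquad Q_{t_e}\le\Delta. \tag{8}$$
This holds up to and including the first active epoch, because the iterate has not moved. Suppose it holds for all $e\le\bar e$, where $\bar e$ is active. In Steps 1–3, all sums and maxima stop at the end of epoch $\bar e$. In these epochs $\iota_e=1$ and $\|G_e\|_*^2\le4\Delta$.

**Step 1: The column factor and the step lengths.** By (G1), the increment of $\rho_{s,i}^2$ is
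$$y_{s,i}:=\rho_{s,i}^2-\beta\rho_{s-1,i}^2=\frac\alpha d\|Z_{s,i}\|^2\asymp\frac\alpha r\|S_{s,i}\|^2. \tag{9}$$
Also $\|(Z_s)_{:,j}\|\lesssim\|S_s\|$. Therefore $C_{s,j}\lesssim rv_s$.

Let $t\in\bar e$ and suppose $Q_{t-1}\le\Delta$, which is true for the first such $t$. The drift is zero if $\tau=1$. Otherwise $\|D_s\|_*\le\|W_s-X_e\|_L$ for $s\in e$. In both cases,
$$\sum_{s\le t}\|D_s\|_*^2\le\tau^2\Delta,\qquad\nu\sum_{s\le t}\|D_s\|^2\le\tau^2B^2 . \tag{10}$$
By (G1) and (G2),
$$\|S_{s,i}\|\lesssim\|Y_{s,i}\|+\sqrt\nu\,\|D_{s,i}\|. \tag{11}$$
In particular, $\|S_s\|\lesssim B$ and $v_s\lesssim B^2/r$ for $s\le t$.

Let $e\le\bar e$ be active. Every conditional expectation in $\bar v_e$ exceeds $\Theta$, and $t_e\ge1/\alpha$. Hence $\bar v_e\gtrsim\Theta/r$, which gives
$$\alpha B^2/r\lesssim\kappa^{-a'}r^{-2}\,\bar v_e . \tag{12}$$
Choose $a'$ large enough to absorb this term in the first inequality of (G3). Then $C_{t_e,j}\gtrsim\bar v_e$ for every $j$.

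For $t_e\le s\le\min\{t,t_{e+1}\}$ we have $C_{s,j}\ge C_{t_e,j}/2$. The second inequality of (G3), together with (9)–(12), gives $v_s\lesssim\bar v_e$. Thus
$$v_s\asymp\bar v_e,\qquad1\lesssim\chi_{s,j}\lesssim\sqrt r . \tag{13}$$

Next put $u_{s,i}=\|M_{s,i}\|/(\sqrt r(\rho_{s,i}+\epsilon_1))$. Convexity gives
$$\|M_{s,i}\|^2\le(1-\beta_1)\sum_{s'\le s}\beta_1^{s-s'}\|S_{s',i}\|^2 .$$
Moreover, $\rho_{s,i}^2\ge\beta^{s-s'}\rho_{s',i}^2$ and $(1-\beta_1)\sum_{p\ge0}(\beta_1/\beta)^p\le2$. By (9), Lemma C.1(2) and the choice of $\ell$,
$$\alpha\sum_{s\le t}u_{s,i}^2\lesssim\sum_{s\le t}\frac{y_{s,i}}{\rho_{s,i}^2+\epsilon_1^2}\lesssim1 . \tag{14}$$

By (G1) and (13), $\|W_{s+1,i}-W_{s,i}\|\lesssim\eta\sqrt d\,u_{s,i}$. Consequently
$$Q_t\lesssim\eta^2\Lambda T=\gamma^2\Delta . \tag{15}$$
For large $a$ this implies $Q_t\le\Delta$. Induction on $t$ extends (10)–(15) through epoch $\bar e$. The implied exponents do not grow, because only the inequality $Q_{t-1}\le\Delta$ is carried forward.

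**Step 2: The row scales.** Put $\phi_{e,i}=g_{e,i}^2/h_{e,i}$. For active $e$, (13) gives $1/(\sqrt r\,h_{e,i})\lesssim\tilde A_{e,ij}\lesssim1/h_{e,i}$. Hence
$$\|H_{e,i}\|\lesssim\frac{g_{e,i}}{h_{e,i}},\qquad\|H_{e,i}\|^2\lesssim\frac{\mathcal G_{e,i}}{h_{e,i}},\qquad\frac{\phi_{e,i}}{\sqrt r}\lesssim\mathcal G_{e,i}\lesssim\phi_{e,i}. \tag{16}$$

For any $e$, with $s=t_e+1$,
$$U_{e,i}\lesssim\min\Big\{1,\frac{y_{s,i}}{\rho_{s-1,i}^2+\epsilon_0^2}\Big\}\le\frac{2y_{s,i}}{\rho_{s,i}^2+\epsilon_1^2}.$$
So (G4) and (14) give
$$\sum_eg_{e,i}^2/h_{e,i}^2\lesssim rT . \tag{17}$$

Define $\xi_i\ge0$ by
$$\xi_i^2=\sum_s\|D_{s,i}\|^2+\sum_{e<\bar e}\|G_{e+1,i}-G_{e,i}\|^2 .$$
Smoothness, (10) and (15) give $\sum_i\xi_i^2/L_i\lesssim\Delta$. By Cauchy–Schwarz and $\Sigma^2\le\nu\Lambda\Delta$,
$$\sum_i(g_{e,i}+\xi_i)\lesssim\frac\Psi{\sqrt{dT}},\qquad\sum_i\sigma_i\le\frac\Psi{\sqrt{rT}} . \tag{18}$$

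Fix $i$ and omit it from the notation. For $e<\bar e$, let $h'$ be $h_{e+1}$ with $g_e$ substituted for $g_{e+1}$. Then $h'\ge\beta^{\tau/2}h_e$.

If $g_{e+1}\le g_e$, then $\phi_{e+1}\le g_e^2/h'$, because $\phi_{e+1}$ is an increasing function of $g_{e+1}$. Otherwise $h_{e+1}\ge h'$ and $g_{e+1}^2-g_e^2\le2g_{e+1}(g_{e+1}-g_e)$. In both cases,
$$\phi_{e+1}\le(1+\alpha\tau)\phi_e+2\frac{g_{e+1}}{h_{e+1}}|g_{e+1}-g_e| .$$
Sum these inequalities, using $\phi_e\le\sqrt{rT}g_e$, Cauchy–Schwarz and (17). This gives
$$\max_e\phi_e\lesssim\sqrt{rT}\Big(g_1+\frac1T\sum_eg_e+\xi\Big).$$
Also $\sigma_i^2/h_{e,i}\le\sqrt{rT}\sigma_i$. With (18), we obtain
$$\sum_i\Phi_i\lesssim\Psi,\qquad\text{where }\Phi_i=\max_e\frac{g_{e,i}^2+\sigma_i^2}{h_{e,i}} . \tag{19}$$

In particular, $\mathcal G_{\bar e}\lesssim\Psi$. Together with (8), this bounds the total gain:
$$\mathcal G:=\sum_{e\le\bar e}\mathcal G_e\lesssim\Delta/\eta+\Psi\lesssim\Psi/\gamma . \tag{20}$$

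**Step 3: Descent.** In this step all epochs are active. Applying smoothness once per epoch gives
$$f(X_{\bar e+1})\le f(X_1)-\sum_e\sum_{t\in e}\eta_t\langle(G_e\circ A_t)P_e,M_t\rangle+\frac\tau2Q_{t_{\bar e+1}} . \tag{21}$$
We replace the column factor, the row factor and the momentum in turn.

*The column factor.* For $t\in e$, put
$$\hat\rho_{t,i}=\beta^{-(t-t_e)/2}\rho_{t,i},\qquad q_{t,j}=\beta^{(t-t_e)/2}\frac{\chi_{t,j}}{\chi_{t_e,j}},\qquad A'_{t,ij}=\frac1{\hat\rho_{t,i}\chi_{t_e,j}+\epsilon_0}.$$
Then $|A'_{t,ij}-A_{t,ij}|\le|q_{t,j}-1|A_{t,ij}$.

Let $x_e=\alpha\sum_{s\in e}\|S_s\|^2/(r\bar v_e)$. By Step 1, the new contributions to $C_{t,j}$ and $v_t$ during the epoch have relative sizes $\lesssim rx_e$ and $\lesssim x_e$. Hence $|q_{t,j}-1|\lesssim rx_e+\alpha$.

By (12), $x_e\lesssim r^{-2}$. Apply Lemma C.1(2) to $v_t$ with additive constant $\alpha B^2/r$. With (9), (12) and (13), it gives $\sum_ex_e\lesssim1$. Thus $\sum_t\max_j|q_{t,j}-1|^2\lesssim1$. By (15), replacing $A_t$ by $A_t'$ changes the sum in (21) by at most
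$$\sum_e\sum_{t\in e}\max_j|q_{t,j}-1|\,\|G_e\|_*\|W_{t+1}-W_t\|_L\lesssim\gamma\Delta .$$

*The row factor.* Entry $j$ of row $i$ of $G_e\circ(A'_t-\tilde A_e)$ equals $H_{e,ij}w_j$, where
$$w_j=\frac{(\tilde\rho_{e,i}-\hat\rho_{t,i})\chi_{t_e,j}}{\hat\rho_{t,i}\chi_{t_e,j}+\epsilon_0}.$$
These weights depend on $P_e$. However, they have a common sign, and $|w_j|$ is nondecreasing in $\chi_{t_e,j}$. Up to sign, the row is therefore a nonnegative combination of prefixes of $H_{e,i}$, with coefficients summing to $\max_j|w_j|$. By (G2), its product with $P_e$ has norm $\lesssim\|H_{e,i}\|\max_j|w_j|$.

Put $\xi_{e,i}=\max_{s\in e}\|D_{s,i}\|$. Both $\tilde\rho_{e,i}^2$ and $\hat\rho_{t,i}^2$ equal $\rho_{t_e,i}^2$ plus a nonnegative increment. Using $\chi_{t_e,j}\le\sqrt d$, (9) and (11), we get
$$\max_j|w_j|\le\frac{|\tilde\rho_{e,i}-\hat\rho_{t,i}|}{\rho_{t,i}+\epsilon_1}\lesssim\sqrt{\frac\alpha r}\cdot\frac{g_{e,i}+\sigma_i+\sqrt\nu\,\xi_{e,i}}{\rho_{t,i}+\epsilon_1}.$$
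So replacing $A_t'$ by $\tilde A_e$ changes the $(t,i)$ term by
$$\lesssim\eta\|H_{e,i}\|\,(g_{e,i}+\sigma_i+\sqrt\nu\,\xi_{e,i})\sqrt\alpha\,u_{t,i}. \tag{22}$$

By (16), $\|H_{e,i}\|(g_{e,i}+\sigma_i)\lesssim\sqrt{\mathcal G_{e,i}\Phi_i}$. Apply Cauchy–Schwarz over $t$ and then over $i$. By (14), (19) and (20), this part of (22) sums to
$$\lesssim\eta\sqrt{\mathcal G\Psi}\lesssim\gamma^{1/2}\Delta .$$
For the remaining part, $\sqrt\alpha\,u_{t,i}\lesssim1$ by (14), and (16)–(18) give
$$\eta\sqrt\nu\sum_{e,i}\|H_{e,i}\|\xi_{e,i}\lesssim\eta\sqrt{\nu rT}\sum_i\xi_i\lesssim\gamma\Delta . \tag{23}$$

*The momentum.* We have $\|M_{t,i}-M^\circ_{t,i}\|\lesssim\sqrt\nu\,\xi_{e,i}$. By (G2) and (23), replacing $M_t$ by $M_t^\circ$ costs $\lesssim\gamma\Delta$.

*The martingale.* After the three replacements, the sum in (21) has become
$$\sum_e\sum_{t\in e}\eta_t\langle H_eP_e,M_t^\circ\rangle\ge\frac{(1-\beta_1)\eta}2\,\mathcal G+\sum_e\Xi_e .$$
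We check the hypothesis of (G5). By (16) and (19),
$$\Big(\sum_i\|H_{e,i}\|(g_{e,i}+\sigma_i)\Big)^2\lesssim\mathcal G_e\Psi .$$
Also $\|H_{e,i}\|\|M_{t_e,i}\|\lesssim\sqrt r\,g_{e,i}u_{t_e,i}$. By Cauchy–Schwarz and (14),
$$\sum_e\Big(\sum_i\|H_{e,i}\|\|M_{t_e,i}\|\Big)^2\lesssim r\Delta\sum_iL_i\sum_eu_{t_e,i}^2\lesssim\Psi^2 .$$
Thus $\sum_e\omega_e^2\lesssim\Psi^2/\gamma$. For large $a$ it follows that $\sum_e\omega_e^2\le\gamma^{-4/3}\Psi^2$, so (G5) applies.

Collecting all errors in (21),
$$f(X_{\bar e+1})-f_*+\frac{(1-\beta_1)\eta}2\,\mathcal G\le\Delta+\kappa^{O(1)}\gamma^{1/3}\Delta\le2\Delta$$
for a sufficiently large absolute $a$. Together with (15), this completes the induction for (8).

#### From gains to gradient norms

Take $\bar e$ to be the last epoch. By Cauchy–Schwarz and $\sum_j\chi_{t_e,j}\le d$,
$$\|G_e\|_1^2\le\mathcal G_e\sum_{i,j}\tilde A_{e,ij}^{-1}\le2\,\mathcal G_e\,d\sum_ih_{e,i}. \tag{24}$$
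Define
$$\bar h_{e,i}^2=\epsilon_0^2+\frac1r\Big[\sigma_i^2+\alpha\nu\xi_i^2+\alpha\sum_{e'\le e}\beta^{t_e-t_{e'}}g_{e',i}^2\Big].$$
By (9) and (11), $h_{e,i}\lesssim\bar h_{e,i}$. Also $\beta^{t_e-t_{e'}}\bar h_{e',i}\le\bar h_{e,i}$ for $e'\le e$.

Suppose $t_e\ge T/2$. For a warm-up epoch $e'$, we have $g_{e',i}=g_{1,i}$ and $\beta^{t_e-t_{e'}}\le\exp(-\ell/4)\le1/T$. For an active epoch $e'\le e$, (16) gives
$$\beta^{t_e-t_{e'}}g_{e',i}^2=\beta^{t_e-t_{e'}}h_{e',i}\phi_{e',i}\lesssim\sqrt r\,\bar h_{e,i}\,\mathcal G_{e',i}.$$
Substituting these bounds and solving the resulting quadratic inequality,
$$\bar h_{e,i}\lesssim\epsilon_0+\frac{\sigma_i}{\sqrt r}+\frac{\sqrt\nu\,\xi_i+g_{1,i}}{\sqrt{rT}}+\frac1{\sqrt r\,T}\sum_{e'}\mathcal G_{e',i}.$$
By (18) and (20),
$$d\sum_ih_{e,i}\lesssim nm\epsilon_0+\sqrt\nu\,\Sigma+\frac{\sqrt r\,\nu\Psi}{\gamma T}.$$

There are $\gtrsim T$ epochs with $t_e\ge T/2$. Averaging (24) over them and using (20) bounds the average of $\|G_e\|_1^2$ by
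$$\kappa^{O(1)}\frac\Psi{\gamma T}\Big(nm\epsilon_0+\sqrt\nu\,\Sigma+\frac{\sqrt r\,\nu\Psi}{\gamma T}\Big).$$
Since $\Psi/T=\sqrt{\Lambda\Delta/T}$ and $\gamma=\kappa^{-a}$, this is (b). ∎

### C.3 Proof of Corollary 4.2

Part 1 is part 2 with $b=1$ and $k=d$, so we prove part 2.

Refinement splits each row into $b$ pieces of length $k$, and only the first piece is noisy. Thus $\Sigma_{bc}=\Sigma/\sqrt b$, while $\nu$, $\Lambda$ and $B$ are unchanged. Moreover,
$$nmB^2=\Lambda\Delta+\Sigma^2\le2\nu\Lambda\Delta.$$
The conditions $k\ge2r/b$ and $\Delta\ge\Sigma_{bc}^2/(\nu\Lambda)$ hold.

Take $\epsilon_0=\sqrt{\Lambda\Delta/T}/(nm)$. By (2), it suffices to run for
$$\kappa^{O(1)}\Big[\frac{\nu\Lambda\Delta\Sigma^2}{b\,\varepsilon^4}+\frac{r^2}{b^2}\cdot\frac{\nu\Lambda\Delta}{\varepsilon^2}\Big]\le\kappa^{O(1)}\frac{T_*}b$$
steps, where we used $r\varepsilon\le\Sigma$.

Finally, $B^2/\epsilon_0^2\le2\nu nmT$, $T_*\le N$ and $k\ge C_0\log N$. For sufficiently large $C_0$, we may therefore take $\ell=O(\log(nm))$. Optimality in part 1 follows from Theorem 3.3. ∎

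## Appendix D. Related Works

### D.1 Analyses of Adaptive Methods

Replacing an adaptive step size by a predictable surrogate goes back to Ward et al. (2019). Lemma C.1(2) is the summation lemma of Défossez et al. (2022). The quantity $\phi_{e,i}$ is a row version of the auxiliary function of B. Wang et al. (2023). Hong and Lin (2025) combine a surrogate with an induction along the trajectory for Adafactor.

Rates in the $\ell_1$ norm under coordinatewise assumptions appear in Bernstein et al. (2018), Jiang et al. (2024) and Xie et al. (2024). The last of these also restricts to the second half of the run and notes that refining a partition reduces its smoothness constant.

The steps specific to our upper bound are the two-sided column estimate (13) and the prefix argument leading to (22). The latter avoids losing an additional factor $\sqrt\nu$ when the preconditioner depends on the current projection.

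### D.2 Lower Bounds

Our hard function adapts the chain of Carmon et al. (2020). Placing noise at the frontier of a chain, and the exponent $\varepsilon^{-4}$, are due to Arjevani et al. (2023).

The closest lower bound is that of Xia and Yuan (2026), who prove a product of dimension and $\varepsilon^{-4}$ for stochastic function-value queries. They also use hidden centers, gates, and a simulation that charges information stage by stage. Theorem 3.3 concerns matrix sketches with noise confined to a few columns, and this confinement is what separates the granularities.
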